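\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\ts}{\tilde{s}}
\newcommand{\hg}{\hat{g}}

\title{Learning Sparse Halfspaces with Malicious Noise:\\ A Short Proof via Localized Averaging}
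\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shen and Zhang proved that homogeneous $s$-sparse halfspaces in $\R^d$ can be learned to error $\epsilon$ in polynomial time, under isotropic log-concave distributions and malicious noise of rate $\Omega(\epsilon)$, from $\tilde O(\frac1\epsilon s^2\log^5 d)$ instances and $\tilde O(s\log^4\frac d\epsilon)$ labels. We give a short proof of this theorem by means of a simpler learner. In each phase the learner estimates one vector, the mean of $yx$ in a narrow band around its current hyperplane, and takes one hard-thresholded step along it. The analysis needs neither the hinge loss nor empirical process theory. It rests on standard bounds for planar log-concave densities, scalar concentration, and the Cauchy--Schwarz inequality. It also sharpens the two bounds to $O(\frac1\epsilon s^2\log d)$ instances and $O(s\log d\log\frac1\epsilon)$ labels, up to a factor of $\log\log\frac1\epsilon$.
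\end{abstract}

\section{Introduction}\label{sec:intro}

This paper revisits the problem of learning a sparse halfspace from corrupted data. In the malicious noise model~\cite{Val85,KL88}, each example is replaced with probability $\eta$ by an instance and a label of an adversary's choosing. Awasthi, Balcan and Long~\cite{ABL17} showed that under isotropic log-concave distributions, error $\epsilon$ is attainable in polynomial time when $\eta$ is a small constant multiple of $\epsilon$. This is the best possible order~\cite{KL88}. Shen and Zhang~\cite{SZ21} then made the result attribute-efficient: for an $s$-sparse target, the numbers of instances and labels need only be polynomial in $s$ and polylogarithmic in the dimension $d$.

Their proof, which is the only one we know of, solves a complete learning problem in every phase. It reweights the instances in a band around the current hyperplane and minimizes a hinge loss over an intersection of norm balls. The analysis therefore needs three uniform convergence statements, two of them for unbounded functions. It also needs a comparison of clean and reweighted losses, and a separate theorem on the error outside the band. It is natural to ask how much of this the result requires.

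We show that the reweighting is the only one of these components that has to stay. If the band is a small fraction of the current distance to the target, rather than a large multiple of it, then the mean of $yx$ in the band already points toward the target. A phase thus reduces to estimating one mean to constant accuracy in sparse directions, and for that it is enough to control averages one coordinate, or one pair of coordinates, at a time.

\subsection{Main results}

The following statement suppresses the failure probability and a factor of $\log\log\frac1\epsilon$. Theorem~\ref{thm:main} is the precise version.

\begin{theorem}[Informal]
Suppose that clean instances are isotropic log-concave, the target halfspace is $s$-sparse, and the malicious noise rate is at most a small constant times $\epsilon$. Then a polynomial-time algorithm finds an $s$-sparse halfspace of error at most $\epsilon$ from $O(\frac1\epsilon s^2\log d)$ instances and $O(s\log d\log\frac1\epsilon)$ labels.
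\end{theorem}

This gives every guarantee of the main theorem of~\cite{SZ21} (Theorems~1 and~4 there), under the same assumptions and with fewer logarithmic factors. The learner that attains the guarantees is different from theirs, and replacing it is part of the simplification. We make no claim about their particular algorithm.

\subsection{Related works}

Later work on malicious noise improved the sample complexity and the running time for dense halfspaces~\cite{She21b,She23}. In the sparse setting, \cite{ZS23} treats polynomial threshold functions under Gaussian marginals, and \cite{ZS25} tolerates a constant noise rate under an additional margin assumption, again by hinge loss minimization.

The components of our learner have precedents, and our contribution is the way they combine into a short proof. Sampling in a band is due to~\cite{BBZ07}. Averaging after outlier removal appears in~\cite{KLS09}, and soft outlier removal in a band, with its Cauchy--Schwarz analysis, in~\cite{ABL17}. Robust estimation of a localized mean of $yx$ is used in~\cite{DKS18} for dense halfspaces under the Gaussian distribution. Closest to our update are the Perceptron-type algorithms for label noise~\cite{YZ17,ZSA20,She21a}. In particular, we take from~\cite{ZSA20} the idea that the mean of $\abs{w^*\cdot x}$ in a narrow band measures the angle to the target $w^*$. Working only with planar density bounds follows~\cite{DKTZ20}.

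From sparse estimation we borrow hard thresholding at an enlarged sparsity level~\cite{JTK14,SL18} and its use with robust gradient estimates~\cite{LSLC18,LLC19}. Our convex program is a dual form of the sparse PCA relaxation of~\cite{dEJL07}, which was applied to outlier removal in~\cite{BDLS17,SZ21}. Clipping coordinates at $\Theta(\sqrt s)$ under a fourth moment bound is due to~\cite{DKLP22}. We prove everything that we need from the works in these two paragraphs.

\paragraph{Roadmap.}
Section~\ref{sec:prelim} fixes the model and Section~\ref{sec:alg} presents the learner. Section~\ref{sec:guarantee} derives the theorem from four short statements, and Section~\ref{sec:conclusion} concludes. The appendix proves the four statements in full.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{SZ21}. The concept class $\calC$ is the set of unit vectors in $\R^d$ with at most $s$ nonzero entries. The target $w^*\in\calC$ and the distribution $D$ are fixed and unknown.

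\begin{assumption}\label{as:x}
$D$ is isotropic log-concave: it has mean zero, identity covariance, and a log-concave density.
\end{assumption}

\begin{assumption}\label{as:y}
Each call to the oracle is, independently of the past, \emph{clean} with probability $1-\eta$ and \emph{dirty} with probability $\eta<\frac12$. A clean call generates $(x,\sign(w^*\cdot x))$ for a fresh $x\sim D$. A dirty call generates any pair in $\R^d\times\{-1,1\}$, chosen by an unbounded adversary who knows the history and the state of the learner.
\end{assumption}

A call shows the learner only the instance. The label is fixed when the pair is generated and is revealed on request. The \emph{sample complexity} counts calls, and the \emph{label complexity} counts requests. The error of $w$ is $\err_D(w)=\Pr_{x\sim D}(\sign(w\cdot x)\ne\sign(w^*\cdot x))$.

We write $\norm{\cdot}$ for the Euclidean norm, $x^{(j)}$ for the $j$-th coordinate of $x$, and $v_J$ for the vector $v$ with its entries outside $J$ set to zero. The operator $\calH_t$ keeps the $t$ entries of largest magnitude (all entries if $t\ge d$) and zeroes the others. For a unit vector $w$, we let $D_{w,b}$ be $D$ conditioned on the \emph{band} $\abs{w\cdot x}\le b$. Samples are multisets.

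\paragraph{A starting point.}
Let the learner append an independent standard Gaussian coordinate to every instance, and pad every concept with a zero. This preserves both assumptions and the error of every concept. From now on $d\ge2$ and $D$ refer to the enlarged space. Its last basis vector $e_d$ is orthogonal to $w^*$, so $\norm{e_d-w^*}=\sqrt2$.

\section{Main Algorithm}\label{sec:alg}

\subsection{Overview}

Let $w$ be the current unit vector, at an acute angle $\theta$ from $w^*$. Clean examples in the band of width $b$ satisfy
\[
y\,(w^*\cdot x)=\abs{w^*\cdot x}\qquad\text{and}\qquad \abs{y\,(w\cdot x)}\le b .
\]
The first quantity has mean $\Omega(\theta)$, however narrow the band is. So if $b$ is a small multiple of $\theta$, the mean of $yx$ has inner product $\Omega(\theta)$ with $w^*-w$. That mean has norm $O(1)$, so a short step along it reduces $\norm{w-w^*}$ by a constant factor. The argument survives a small constant error in the mean. Since we keep $w$ sparse, only the error in sparse directions matters. Algorithm~\ref{alg:main} repeats this step.

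\begin{algorithm}[ht]
\caption{Localized Averaging}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Error rate $\epsilon$, failure probability $\delta$, sparsity $s$.
\STATE $w_0\gets e_d$.
\FOR{$k=1,\dots,k_0$}
\STATE Make $N_k$ calls. Let $T$ be the first $n$ instances with $\abs{w_{k-1}\cdot x}\le b_k$; abort if there are fewer.
\STATE Multiply the instances in $T$ by $c_1$ and run Algorithm~\ref{alg:avg} on them to obtain $\hg$.
\STATE $v_k\gets w_{k-1}+b_k\bigl(\hg-(\hg\cdot w_{k-1})w_{k-1}\bigr)$ and $w_k\gets\calH_{\ts}(v_k)/\norm{\calH_{\ts}(v_k)}$.
\ENDFOR
\RETURN a point $\hat w$ of $\calC$ nearest to $w_{k_0}$.
\end{algorithmic}
\end{algorithm}

The last line amounts to zeroing the appended coordinate, applying $\calH_s$, and normalizing. If nothing is left to normalize, every concept is nearest.

\subsection{Hyper-parameter setting}\label{subsec:param}

Let $c_1\in(0,1]$ be the absolute constant of Lemma~\ref{lem:band}, and define the constants $\alpha=c_1^2/7$, $\gamma=\alpha/7$ and $c_2=\alpha\gamma^2c_1^2/20$. We have not tried to optimize them. Set
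\[
r_k=\sqrt2\,(1-\alpha^2)^k,\qquad b_k=\alpha r_{k-1},\qquad k_0=\min\{k: r_k\le c_1\epsilon/2\}.
\]
Thus $\alpha c_1\epsilon/2\le b_k\le c_1$ for $1\le k\le k_0$. The working sparsity, the clipping level and the confidence parameter are
\[
\ts=\lceil s/\alpha^4\rceil,\qquad R=\sqrt{3\ts}/\gamma,\qquad L=\ln(8d^2k_0/\delta).
\]
The sample sizes are $n=\lceil12R^4L\rceil$, $m=\lceil12R^2L\rceil$ and $N_k=\lceil 4n/(c_1b_k)\rceil$.

\subsection{Attribute and label-efficient robust averaging}

A few dirty instances can shift an average in a direction $u$ only by inflating the second moment along $u$. Algorithm~\ref{alg:avg} therefore looks for weights under which the second moment matrix is at most $2I+\Delta$, for some $\Delta$ with entries $O(1/s)$. Such a $\Delta$ is large enough to absorb the sampling error, and too small to matter in sparse directions. The weights are computed without labels.

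\begin{algorithm}[ht]
\caption{Robust Averaging}\label{alg:avg}
\begin{algorithmic}[1]
\REQUIRE Instances $x_1,\dots,x_n$ with hidden labels $y_1,\dots,y_n$.
\STATE Obtain $a_i$ from $x_i$ by clipping every coordinate to $[-R,R]$.
\STATE Minimize, to additive accuracy $1$,
\[
F(q,\Delta)=\lambda_{\max}\Bigl(\frac1n\sum_{i=1}^n q_ia_ia_i^\top-\Delta\Bigr)
\]
over $q\in[0,1]^n$ with $\sum_i(1-q_i)\le\gamma^2n$ and symmetric $\Delta$ with entries in $[-3/R^2,3/R^2]$.
\STATE Draw $m$ independent uniform indices $i\in\{1,\dots,n\}$ and request their labels.
\RETURN the average $\hg$ of $q_iy_ia_i$ over the drawn indices.
\end{algorithmic}
\end{algorithm}

The function $F$ is convex, and its domain is a box cut by one halfspace. Its Lipschitz constant and the diameter of the domain are $\poly(n,d,R)$. Projected subgradient descent therefore carries out the minimization in time $\poly(n,d,R)$.

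\subsection{Comparison to prior works}

In~\cite{SZ21} the band is wide, so that the error outside it can be bounded by a theorem of~\cite{BL13}. The error inside is bounded through the hinge loss and lemmas of~\cite{ABL17}. We track only $\norm{w_k-w^*}$, and convert it to an error rate once, at the end. Their uniform convergence arguments use Rademacher complexity, Orlicz norms and Adamczak's inequality~\cite{Ada08}. We use Bernstein's inequality for $O(d^2)$ scalar averages per phase. Finally, their weights come from the ellipsoid method with a semidefinite program as separation oracle, while ours come from one explicit convex minimization.

\section{Performance Guarantee}\label{sec:guarantee}

Assumptions~\ref{as:x} and~\ref{as:y} and the parameters of Section~\ref{subsec:param} are in force throughout.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1)$ and $\eta\le c_2\epsilon$, and put $\Lambda=\ln\frac{d\ln(3/\epsilon)}{\delta}$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} returns $\hat w\in\calC$ with $\err_D(\hat w)\le\epsilon$. Its sample complexity is $O(\frac1\epsilon s^2\Lambda)$, its label complexity is $O(s\Lambda\ln\frac3\epsilon)$, and its running time is $\poly(d,\frac1\epsilon,\log\frac1\delta)$.
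\end{theorem}

These bounds imply those of~\cite[Theorem~4]{SZ21}, which are $\tilde O\bigl(\frac1\epsilon s^2\log^4d\,(\log d+\log^3\frac1\delta)\bigr)$ instances and $\tilde O\bigl(s\log^2\frac{d}{\epsilon\delta}\log\frac d\delta\log\frac1\epsilon\bigr)$ labels, where $\tilde O(f)=O(f\log f)$. A passive learner can ignore the labels that Algorithm~\ref{alg:main} does not request, so their passive corollary follows too.

\begin{corollary}
If $\eta\le c_2\epsilon$, then $\calC$ can be learned to error $\epsilon$, with probability $1-\delta$ and in polynomial time, from $O(\frac1\epsilon s^2\Lambda)$ labeled examples.
\end{corollary}

\subsection{Localized sampling}

Log-concavity is used only through the following lemma.

\begin{lemma}\label{lem:band}
There is an absolute constant $c_1\in(0,1]$ such that for every $0<b\le c_1$ and every unit vector $w$, at angle $\theta$ from $w^*$:
\begin{enumerate}
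\item $\Pr_{x\sim D}(\abs{w\cdot x}\le b)\ge c_1b$;
\item $\E_{x\sim D_{w,b}}[(c_1u\cdot x)^4]\le1$ for every unit vector $u$;
\item $\E_{x\sim D_{w,b}}\abs{w^*\cdot x}\ge c_1\sin\theta$, provided that $\theta\le\pi/2$;
\item $\err_D(w)\le\norm{w-w^*}/c_1$.
\end{enumerate}
\end{lemma}

Each band that we use has mass $\Omega(\epsilon)$, so the adversary controls only a small constant fraction of it. We call a labeled sample $T$ a \emph{corruption} of a labeled sample $T^*$ of size $n$ if $T$ arises from $T^*$ by replacing at most $\gamma^2n$ pairs.

\begin{lemma}\label{lem:sample}
Let $\eta\le c_2\epsilon$, and fix the history before phase $k$. There is a sample $T^*$ of $n$ independent draws from $D_{w_{k-1},b_k}$, labeled by $w^*$, with the following property. With probability at least $1-2e^{-L}$, phase $k$ does not abort and $T$, with its hidden labels, is a corruption of $T^*$.
\end{lemma}

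\subsection{Robust averaging}

\begin{proposition}\label{prop:avg}
Let $P$ be a distribution on $\R^d\times\{-1,1\}$ with $\E_P[(u\cdot x)^4]\le1$ for all unit $u$, and let $g=\E_P[yx]$. Let $T^*$ consist of $n$ independent draws from $P$. Run Algorithm~\ref{alg:avg} on a sample $T$ that may depend on $T^*$ in any way. With probability at least $1-6d^2e^{-L}$, the following holds: if $T$ is a corruption of $T^*$, then
\begin{equation}\label{eq:accurate}
\abs{(\hg-g)\cdot u}\le\alpha\norm{u}\qquad\text{for all $3\ts$-sparse $u$.}
\end{equation}
\end{proposition}

\subsection{Per-phase progress}

The last ingredient is deterministic.

\begin{lemma}\label{lem:step}
Let $w$ be an $\ts$-sparse unit vector with $\norm{w-w^*}\le r$, where $0<r\le\sqrt2$. Let $b=\alpha r$ and $g=c_1\E_{x\sim D_{w,b}}[\sign(w^*\cdot x)\,x]$, and suppose that $\hg$ satisfies~\eqref{eq:accurate}. Put $v=w+b(\hg-(\hg\cdot w)w)$ and $w'=\calH_{\ts}(v)/\norm{\calH_{\ts}(v)}$. Then $\norm{w'-w^*}\le(1-\alpha^2)r$.
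\end{lemma}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We show by induction that $\norm{w_k-w^*}\le r_k$, except with probability $k\delta/k_0$. For $k=0$ both sides equal $\sqrt2$. Fix a history in which the bound holds for $k-1$, and let $P$ be the law of $(c_1x,\sign(w^*\cdot x))$ for $x\sim D_{w_{k-1},b_k}$. By Part~2 of Lemma~\ref{lem:band}, $P$ meets the hypothesis of Proposition~\ref{prop:avg}. That proposition and Lemma~\ref{lem:sample} give~\eqref{eq:accurate}, except with probability $(6d^2+2)e^{-L}\le\delta/k_0$. Lemma~\ref{lem:step} then gives the bound for $k$.

So $\norm{w_{k_0}-w^*}\le c_1\epsilon/2$ with probability at least $1-\delta$. Since $w^*\in\calC$, the point $\hat w$ is at least as close to $w_{k_0}$ as $w^*$ is. Hence $\norm{\hat w-w^*}\le c_1\epsilon$, and Part~4 of Lemma~\ref{lem:band} yields $\err_D(\hat w)\le\epsilon$.

For the costs, note that $k_0=O(\ln\frac3\epsilon)$, $R^2=O(s)$ and $L=O(\Lambda)$. The number of labels is at most $k_0m=O(s\Lambda\ln\frac3\epsilon)$. The $b_k$ decrease geometrically, so the number of calls is at most $\sum_kN_k=O(n/b_{k_0})=O(\frac1\epsilon s^2\Lambda)$. Phase $k$ takes time $\poly(N_k,d)$.
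\end{proof}

\section{Conclusion and Open Questions}\label{sec:conclusion}

One robust average and one thresholded step per phase suffice to learn sparse halfspaces under malicious noise of rate $\Omega(\epsilon)$. Two gaps remain. Our label bound contains the product of $\log d$ and $\log\frac1\epsilon$, whereas the lower bound noted in~\cite{SZ21} is $\Omega(s\log\frac ds+s\log\frac1\epsilon)$. Also, our sample bound contains the product of $s^2$ and $\frac1\epsilon$, and we do not know whether an efficient learner can manage with $s^2+s/\epsilon$ instances, up to logarithmic factors.

\appendix

\section{Properties of Isotropic Log-Concave Distributions}

We quote one standard fact. Marginals of an isotropic log-concave distribution are again isotropic log-concave, so it is a statement about the plane. The lower bound is in~\cite[Theorem~5.14]{LV07} and the upper bound is in~\cite{KLT09}.

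\begin{lemma}\label{lem:density}
There is an absolute constant $c_0\in(0,1]$ with the following property. If $x$ is isotropic log-concave and $u_1,u_2$ are orthonormal, then $z=(u_1\cdot x,u_2\cdot x)$ has a density $f$ with $f\ge c_0$ on $[-c_0,c_0]^2$ and $f(z)\le c_0^{-1}e^{-c_0\norm{z}}$ on $\R^2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:band}]
Let $b\le c_0$. Given a unit vector $u$, project $x$ onto a plane containing $w$ and $u$, with orthonormal coordinates $z_1=w\cdot x$ and $z_2$. By Lemma~\ref{lem:density}, the band $\abs{z_1}\le b$ has mass between $4c_0^2b$ and $4b/c_0^2$. This gives Part~1.

On the band, $(u\cdot x)^4\le\norm{z}^4\le(1+z_2^2)^2$. Hence
\[
\E_{x\sim D_{w,b}}[(u\cdot x)^4]\le\frac{2b}{4c_0^2b}\int_{\R}(1+t^2)^2c_0^{-1}e^{-c_0\abs{t}}\,dt=O(1),
\]
which gives Part~2.

Now take $u=w^*$ and orient $z_2$ so that $w^*\cdot x=z_1\cos\theta+z_2\sin\theta$. If $\theta\le\pi/2$, this is at least $\frac{c_0}2\sin\theta$ on the rectangle $[0,b]\times[c_0/2,c_0]$. The rectangle has mass at least $c_0^2b/2$, which is at least a $c_0^4/8$ fraction of the band. This gives Part~3.

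The two halfspaces disagree on two sectors of angle $\theta$. Their total mass is at most $2\theta c_0^{-1}\int_0^\infty te^{-c_0t}\,dt=2\theta/c_0^3$. Since $\theta\le\frac\pi2\norm{w-w^*}$, this gives Part~4. It remains to choose $c_1\le c_0$ small enough for all four parts.
\end{proof}

\section{Performance Guarantee of Algorithm~\ref{alg:main}}

\subsection{Analysis of localized sampling}

\begin{proof}[Proof of Lemma~\ref{lem:sample}]
Let $T^*$ be the first $n$ clean examples of the phase that fall in the band, where the $N_k$ calls are continued by imaginary independent ones if necessary. The adversary controls neither which calls are clean nor what they return. So these examples are independent draws from $D_{w_{k-1},b_k}$.

The number of real calls that are clean and fall in the band is binomial, with mean at least $\frac12c_1b_kN_k\ge2n$ by Part~1 of Lemma~\ref{lem:band}. The number of dirty calls is binomial with mean
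\[
\eta N_k\le c_2\epsilon\cdot\frac{5n}{c_1b_k}\le\frac{10c_2n}{\alpha c_1^2}=\frac{\gamma^2n}2 .
\]
By the Chernoff bound (Lemma~\ref{lem:chernoff}), the first number is at least $n$ and the second is at most $\gamma^2n$, except with probability $e^{-n/4}+e^{-\gamma^2n/6}\le2e^{-L}$. In that case the phase does not abort, and $T$ consists of an initial segment of $T^*$ and at most $\gamma^2n$ dirty pairs.
\end{proof}

\subsection{Analysis of Algorithm~\ref{alg:avg}}

\begin{proof}[Proof of Proposition~\ref{prop:avg}]
Write $T^*=\{(x_i^*,y_i^*)\}_{i=1}^n$. Let $a_i^*$ and $a$ be the clipped versions of $x_i^*$ and of a generic instance $x$ from $P$. The moment assumption implies $\E[xx^\top]\preceq I$ and $\E[(x^{(j)}x^{(l)})^2]\le1$.

\medskip\noindent\textbf{Step 1: the clean sample.}
Clipping preserves signs, does not increase magnitudes, and changes only coordinates of magnitude above $R$. Therefore
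\[
\abs{x^{(j)}-a^{(j)}}\le\frac{(x^{(j)})^2}{R},\qquad
\abs{x^{(j)}x^{(l)}-a^{(j)}a^{(l)}}\le\frac{\max\{(x^{(j)})^4,(x^{(l)})^4\}}{R^2}.
\]
The right-hand sides have means at most $1/R$ and $2/R^2$. Apply Bernstein's inequality (Lemma~\ref{lem:bernstein}) to each $ya^{(j)}$ with $M=R$, and to each $a^{(j)}a^{(l)}$ with $M=R^2$. Except with probability $(2d+2d^2)e^{-L}$, we obtain
\begin{equation}\label{eq:first}
\Bigl\lVert\frac1n\sum_iy_i^*a_i^*-g\Bigr\rVert_\infty\le\frac2R,
\end{equation}
and the matrix $\Delta^*=\frac1n\sum_ia_i^*a_i^{*\top}-\E[xx^\top]$ has entries in $[-3/R^2,3/R^2]$. Assume that both hold. By the definition of $\Delta^*$,
\begin{equation}\label{eq:second}
\frac1n\sum_ia_i^*a_i^{*\top}\preceq I+\Delta^*.
\end{equation}

\medskip\noindent\textbf{Step 2: the weights and the labels.}
Suppose that $T$ is a corruption of $T^*$. Index the two samples so that they agree outside a set $B$ with $\abs{B}\le\gamma^2n$. The indicator vector of the complement of $B$, together with $\Delta^*$, is feasible, and by~\eqref{eq:second} it has $F\le1$. So the pair $(q,\Delta)$ found by the algorithm satisfies
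\begin{equation}\label{eq:weighted}
\frac1n\sum_iq_ia_ia_i^\top\preceq2I+\Delta .
\end{equation}
Condition on everything that precedes the draw of the $m$ indices, including all hidden labels. For a uniform index $i$, the variable $q_iy_ia_i^{(j)}$ is bounded by $R$, and by~\eqref{eq:weighted} its second moment is at most $2+3/R^2\le5$. Lemma~\ref{lem:bernstein} with $M=R$ shows that, except with probability $2de^{-L}$,
\begin{equation}\label{eq:labels}
\Bigl\lVert\hg-\frac1n\sum_iq_iy_ia_i\Bigr\rVert_\infty\le\frac1R .
\end{equation}
The failure probabilities add up to at most $6d^2e^{-L}$.

\medskip\noindent\textbf{Putting together.}
Let $u$ be a $3\ts$-sparse unit vector, so that $\norm{u}_1\le\sqrt{3\ts}=\gamma R$. Then $u^\top\Delta u$ and $u^\top\Delta^*u$ are at most $3\gamma^2\le1$. Hence~\eqref{eq:weighted} and~\eqref{eq:second} give
\[
\frac1n\sum_iq_i(u\cdot a_i)^2\le3,\qquad\frac1n\sum_i(u\cdot a_i^*)^2\le2 .
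\]
Set $t_i=1$ for $i\in B$ and $t_i=1-q_i$ otherwise. Then
\[
\frac1n\sum_iq_iy_ia_i-\frac1n\sum_iy_i^*a_i^*=\frac1n\sum_{i\in B}q_iy_ia_i-\frac1n\sum_it_iy_i^*a_i^*,
\]
where $\sum_{i\in B}q_i\le\gamma^2n$ and $\sum_it_i^2\le\sum_it_i\le2\gamma^2n$. By Cauchy--Schwarz, the inner product of the right-hand side with $u$ is at most $\sqrt{\gamma^2\cdot3}+\sqrt{2\gamma^2\cdot2}\le4\gamma$ in absolute value. The errors~\eqref{eq:first} and~\eqref{eq:labels} contribute at most $3\norm{u}_1/R\le3\gamma$. Thus $\abs{(\hg-g)\cdot u}\le7\gamma=\alpha$.
\end{proof}

\subsection{Analysis of per-phase progress}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Let $S=\supp(w^*)$, let $K$ be the set of coordinates of $v$ that $\calH_{\ts}$ keeps, and let $J=K\cup S\cup\supp(w)$. Then $\abs{J}\le3\ts$. Put $h=\hg-(\hg\cdot w)w$ and $\rho=\norm{w-w^*}$. Since $\rho\le\sqrt2$, the angle $\theta$ between $w$ and $w^*$ is at most $\pi/2$, and $\sin\theta=\rho\cos\frac\theta2\ge\rho/\sqrt2$.

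\medskip\noindent\textbf{Step 1: the update.}
Parts~2 and~3 of Lemma~\ref{lem:band} give $\norm{g}\le1$ and $g\cdot w^*=c_1\E\abs{w^*\cdot x}\ge7\alpha\sin\theta$. The definition of the band gives $\abs{g\cdot w}\le b$. The vector $p=w^*-w\cos\theta$ has norm $\sin\theta$ and is supported in $J$. So by~\eqref{eq:accurate},
\[
h\cdot(w^*-w)=\hg\cdot p\ge g\cdot p-\alpha\sin\theta\ge6\alpha\sin\theta-b\ge4\alpha\rho-\alpha r .
\]
Moreover, $h_J$ is the projection of $\hg_J$ onto the orthogonal complement of $w$, so $\norm{h_J}\le\norm{\hg_J}\le1+\alpha\le\sqrt2$, again by~\eqref{eq:accurate}. Expanding $v_J-w^*=(w-w^*)+\alpha rh_J$ gives
\begin{align*}
\norm{v_J-w^*}^2&\le\rho^2-2\alpha r(4\alpha\rho-\alpha r)+2\alpha^2r^2\\
&=\rho(\rho-8\alpha^2r)+4\alpha^2r^2\le(1-4\alpha^2)r^2,
\end{align*}
where the last step uses $\rho\le r$ and $8\alpha^2\le1$. Thus $\norm{v_J-w^*}\le(1-2\alpha^2)r$.

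\medskip\noindent\textbf{Step 2: thresholding.}
We claim that $\norm{v_{S\setminus K}}\le\alpha^2\norm{v_{K\setminus S}}$. This is trivial if $S\subseteq K$. Otherwise $\abs{K}=\ts$, and with $j=\abs{S\cap K}$ we have
\[
\frac{\abs{S\setminus K}}{\abs{K\setminus S}}\le\frac{s-j}{\ts-j}\le\frac s{\ts}\le\alpha^4 .
\]
The claim follows because no entry of $v$ outside $K$ is larger in magnitude than an entry inside $K$. Since $w^*$ vanishes on $K\setminus S$, we also have $\norm{v_{K\setminus S}}\le\norm{v_J-w^*}$. Therefore
\[
\norm{v_K-w^*}\le\norm{v_{K\cup S}-w^*}+\norm{v_{S\setminus K}}\le(1+\alpha^2)\norm{v_J-w^*}\le(1-\alpha^2)r .
\]

\medskip\noindent\textbf{Step 3: normalization.}
As $w$ is $\ts$-sparse and orthogonal to $h$, we have $\norm{v_K}\ge\norm{v_{\supp(w)}}\ge v\cdot w=1$. So $w'=v_K/\norm{v_K}$ is the Euclidean projection of $v_K$ onto the unit ball. The ball is convex and contains $w^*$, hence $\norm{w'-w^*}\le\norm{v_K-w^*}$.
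\end{proof}

\section{Miscellaneous Lemmas}

Both inequalities below are textbook results; see~\cite[Chapter~2]{BLM13}.

\begin{lemma}[Chernoff bound]\label{lem:chernoff}
Let $X$ be binomial. If $\E X\ge\mu$, then $\Pr(X\le\mu/2)\le e^{-\mu/8}$. If $\E X\le\mu$, then $\Pr(X\ge2\mu)\le e^{-\mu/3}$.
\end{lemma}

\begin{lemma}[Bernstein's inequality]\label{lem:bernstein}
Let $\bar Z$ be the average of $N$ independent copies of a random variable $Z$ with $\abs{Z}\le M$. For every $t>0$,
\[
\Pr\bigl(\abs{\bar Z-\E Z}>t\bigr)\le2\exp\Bigl(-\frac{Nt^2}{2\E[Z^2]+4Mt/3}\Bigr).
\]
In particular, if $\E[Z^2]\le5$ and $N\ge12M^2L$, then $\abs{\bar Z-\E Z}\le1/M$ except with probability $2e^{-L}$.
\end{lemma}

\end{document}
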